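# A sharp tradeoff between power, precision, speed and distance in near-equilibrium communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication carries a signal from one place to another, yet the universal power–precision–speed tradeoff of Lahiri, Sohl-Dickstein and Ganguli does not depend on how far apart those places are. Here we determine this dependence for finite Markov channels with local dynamics and detailed balance, driven by a weak signal of frequency $\omega$ and read from the instantaneous state of a receiver. Suppose that sender and receiver are $L$ layers apart, and that no layer has a relaxation time shorter than $\tau$. We prove that no such channel outperforms a suitably tapered Ising chain. As $L\to\infty$ at fixed $\xi=L\sqrt{\omega\tau}$, the least work per radian per unit signal-to-noise ratio tends to $k_BT\,\Phi(\xi)$, where the explicit function $\Phi$ crosses over from $2\xi^2$ to $(6-4\sqrt2)e^{2\xi}$. For slow signals, the earlier tradeoff improves by the sharp factor $(1+\sqrt2L)^2$. A similar bound, with weaker constants, holds uniformly in the width of the channel. The derivation identifies optimal long channels with geodesics of a Lorentzian metric.

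## 1. Introduction

A bacterium must relay what its receptors detect to motors a micron away, and a neuron must relay synaptic input along its dendrites. Engineers have long known that distance makes such tasks harder. Thomson showed that the delay of a telegraph cable grows as the square of its length [1]. But a cable is only one of many possible media. Could a cleverly designed molecular machine do better? What is the least power with which *any* passive medium can deliver a signal over a given distance, at a given speed and precision?

General theories leave this open. Landauer argued that communication has no minimal cost if it can be arbitrarily slow [2]. Lahiri, Sohl-Dickstein and Ganguli [3] bounded the friction tensor [4] below by Fisher information, and so bounded precision times speed by power. However, their receiver observes the whole channel, including the part that the sender touches. Recent bounds relate dissipation to mutual information [5], to tracking error [6] and to quantum distinguishability [7], again without a distance between sender and receiver. Distance does appear in speed limits on state transfer [8], and in bounds showing that relaxation times of local reversible dynamics grow at least as the squared correlation length [9, 10]. These do not give the power needed for a given precision.

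More is known about particular media. Bryant and Machta [11] computed the cost of electrical, diffusive and acoustic signaling, and found in each case a range beyond which it grows exponentially. The precision of biochemical traveling waves has been bounded by their dissipation [12], and resistive wires have been tapered to minimize delay [13]. In information theory, a cost per bit and per meter has been adopted as a postulate [14].

Here we optimize over all finite Markov channels with local dynamics and detailed balance, for weak signals and instantaneous readout. We show that the dissipation and the Fisher information beyond each cut through the channel obey a closed system of inequalities, and that every solution of this system is realized by an Ising chain. For long channels, the best solution is the longest curve in a two dimensional Lorentzian geometry, which we compute. Following an energy from cut to cut is an idea from Saint-Venant's principle in elasticity [15], and nested conditional expectations have been used in this way for particle systems [16, 17]. What is new here is the closed system, its exact attainability, and the resulting tradeoff.

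## 2. Spatially extended channels coupled to external signals

As in [3], the channel is an ergodic continuous-time Markov process on a finite state space, in contact with a bath at inverse temperature $\beta=1/k_BT$. Its energy and its rate matrix $K$ depend smoothly on a signal $\lambda$. We work near a fixed value $\lambda_0$, with Boltzmann distribution $\pi$, and use the inner product $(f,f')=\langle\bar ff'\rangle_\pi$.

To introduce space, we let the microstate be the joint state of a set of *sites*. The rate matrix is a sum over *moves*, $K=\sum_eK^e$. Each move *writes*, i.e. can change, certain sites. Its rates depend only on the sites that it *reads*, which include those it writes. Spin flips, particle hops and chemical reactions are all of this form. We assume that every move satisfies detailed balance, so that $H^e=-K^e$ is self-adjoint and positive semi-definite.

Two distinct moves are *neighbors* if one writes a site that the other reads. Moves that are not neighbors commute. We take the graph of neighbors to be connected.

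The sender and the receiver each occupy a set of sites. The signal couples to the energy only through the sender, so the centered conjugate force $\phi=\partial_\lambda\ln\pi$ depends only on the sender's sites. Layer $0$ consists of the moves that write one of these sites, and layer $k$ consists of the moves at graph distance $k$ from layer $0$. The *distance* $L$ is the index of the first layer that writes one of the receiver's sites.

Let $H_k$ be the sum of the $H^e$ in layer $k$, and let $H=\sum_kH_k=-K$. Our only constraint on the speed of the hardware is

$$0\le H_k\le 1/\tau\qquad\text{for all }k. \tag{1}$$

Since $H_k\le H$, we can always take $\tau$ to be at least $\tau_{\min}$, the shortest timescale of the full rate matrix. There is no restriction on the number of states per site or on the strength of the interactions.

Let $\Pi_k$ be the equilibrium conditional expectation given the sites that are not written by layers $0,\dots,k-1$. These are decreasing orthogonal projections, with $\Pi_0=1$, and $\Pi_L$ fixes every function of the receiver's sites. Locality gives

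$$H_j\Pi_k=0\ \ (j<k),\qquad H_j\Pi_k=\Pi_kH_j\ \ (j>k),\qquad H_j\phi=0\ \ (j\ge1). \tag{2}$$

The first and last relations hold because a move annihilates any function of sites that it does not write. For the second, a move in layer $j>k$ reads no site written by layers $0,\dots,k-1$. It therefore preserves the range of $\Pi_k$ and, being self-adjoint, commutes with $\Pi_k$.

## 3. Power dissipation and precision at finite frequency

Consider the signal $\lambda(t)=\lambda_0+\alpha\cos\omega t$, to leading order in $\alpha$. Its mean squared velocity is $V=\alpha^2\omega^2/2$. The channel settles into the periodic distribution $\pi\,[1+\alpha\operatorname{Re}(he^{\mathrm i\omega t})]$, where

$$H(h-\phi)=-\mathrm i\omega h. \tag{3}$$

The mean dissipated power is (see Appendix B)

$$\mathcal P=\tfrac12k_BT\alpha^2X=g(\omega)V,\qquad X=\big(h-\phi,\,H(h-\phi)\big), \tag{4}$$

where $g(\omega)=k_BT\int_0^\infty\langle\phi(0)\phi(t)\rangle\cos\omega t\,dt$. Thus $g(0)$ is the friction coefficient of [3, 4].

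An *estimator* $\hat\lambda$ is a real function of the instantaneous state of the receiver's sites, whose mean oscillates with the same amplitude as the signal: $|(\hat\lambda,h)|=1$. Any delay is allowed. Its precision, $\operatorname{Prec}(\hat\lambda)$, is its inverse equilibrium variance. As $h$ has zero mean, the Cauchy–Schwarz inequality gives

$$\operatorname{Prec}(\hat\lambda)\le F_{\rm rec}(\omega)\le\|\Pi_Lh\|^2, \tag{5}$$

where $F_{\rm rec}(\omega)$ is the squared norm of the conditional expectation of $h$ given the receiver's sites. As $\omega\to0$ we have $h\to\phi$, so $F_{\rm rec}(0)$ is the Fisher information of the receiver's equilibrium distribution.

We combine power, precision and speed into one dimensionless cost,

$$R=\frac{\omega\,\mathcal P}{k_BT\,\operatorname{Prec}(\hat\lambda)\,V}=\frac{X}{\omega\operatorname{Prec}(\hat\lambda)}. \tag{6}$$

This is the work per radian, in units of $k_BT$, divided by the signal-to-noise ratio $\frac12\alpha^2\operatorname{Prec}(\hat\lambda)$. Our goal is to find its least possible value.

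## 4. From friction to Lorentzian geometry

Write $h_k=\Pi_kh$ for $k\geq0$, $h_{-1}=h-\phi$, and $\mathcal E_j(f)=(f,H_jf)$. We associate two numbers with each cut:

$$x_k=\sum_{j=k+1}^{L}\mathcal E_j(h_{j-1})\quad(-1\le k\le L),\qquad y_k=\omega\|h_k\|^2\quad(0\le k\le L). \tag{7}$$

The first measures dissipation beyond the cut, and the second measures Fisher information beyond it. Note that $x_L=0$. We also set $y_{L+1}=0$.

In Appendix C we show that, whenever an estimator exists, both sequences are strictly decreasing and

$$x_{k-1}-x_k\;\ge\;\omega\tau\left[\frac{x_{k-1}^2+y_k^2}{y_{k-1}-y_k}+\frac{x_k^2+y_k^2}{y_k-y_{k+1}}\right],\qquad k=0,\dots,L, \tag{8}$$

with the first term in brackets omitted at $k=0$. Moreover, $R\ge x_{-1}/y_L$. We call any pair of strictly decreasing sequences obeying (8), with $x_L=y_{L+1}=0$, a *staircase*.

No microscopic detail survives in (8). Yet nothing relevant has been lost, because every staircase is realized by a chain of $L+1$ Ising spins obeying (1), with $R=x_{-1}/y_L$ (Section 6.1). This gives an exact reduction. *For every $L$ and $\omega>0$, each channel of Section 2 is matched or outperformed by an Ising chain with the same $L$ and $\tau$. The infimum of $R$ over all these channels and their estimators is*

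$$R_L(\omega\tau)=\inf_{\text{staircases}}\ \frac{x_{-1}}{y_L}. \tag{9}$$

When the steps are small, (8) reads $\delta x\,\delta y\gtrsim2\omega\tau(x^2+y^2)$. This suggests measuring the steps with the Lorentzian metric

$$ds^2=\frac{dx\,dy}{2(x^2+y^2)}, \tag{10}$$

known in geometry as the Clifton–Pohl metric [18]. Each layer uses up a proper length of about $\sqrt{\omega\tau}$. The channel that reaches farthest on a given budget should therefore follow the longest curve.

Accordingly, let $\Xi(R)$ be the supremum of the lengths of piecewise smooth curves that start at $(0,1)$, on which neither coordinate decreases, and on which $x\le R$. Let $\Phi$ be the inverse function of $\Xi$. In Appendix D we show that $\Phi(\xi)$ is given parametrically, for $0\le m<1$, by

$$\xi=\frac{\sqrt m}{2}\int_0^1\frac{du}{\sqrt{(1-u)(1-m^2u^2)}},\qquad
\Phi=2m\,\exp\int_0^1\left[\frac1{\sqrt{1-m^2u^2}}-1\right]\frac{du}{u\sqrt{1-u}}. \tag{11}$$

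It is continuous and strictly increasing, with

$$\Phi(\xi)=2\xi^2+O(\xi^6)\quad(\xi\to0),\qquad \Phi(\xi)\sim(6-4\sqrt2)\,e^{2\xi}\quad(\xi\to\infty). \tag{12}$$

## 5. A power–precision–speed–distance inequality

We can now state the central result, which is proved in Appendix D. *For weak signals of any frequency $\omega>0$, every channel of Section 2 and every estimator obey*

$$\operatorname{Prec}(\hat\lambda)\;V\;\Phi\!\left(\frac{L\sqrt{\omega\tau}}{1+2\sqrt{\omega\tau}}\right)\le\frac{\omega\,\mathcal P}{k_BT}. \tag{13}$$

*The function $\Phi$ is optimal. If $L\to\infty$ and $L\sqrt{\omega\tau}\to\xi\in(0,\infty)$, then*

$$R_L(\omega\tau)\to\Phi(\xi). \tag{14}$$

Thus, for $\omega\tau\ll1$, all of these media have a skin depth of at most $1/\sqrt{\omega\tau}$ layers, beyond which the cost grows exponentially. Cooperativity, criticality and large internal state spaces cannot extend it.

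Within the skin depth, the cost is quadratic in distance. Here (8) gives a bound with no finite-size correction. *At every $L$ and every frequency,*

$$\operatorname{Prec}(\hat\lambda)\;V\;(1+\sqrt2L)^2\le\frac{\mathcal P}{k_BT\,\tau},\qquad g(\omega)\ge k_BT\,\tau\,(1+\sqrt2L)^2F_{\rm rec}(\omega). \tag{15}$$

*For every $L$ there is a channel that attains equality as $\omega\to0$.* At $L=0$ and $\omega\to0$ this is the tradeoff of [3]. Because the friction inequality holds at each $\lambda_0$, it also applies to slow signals of any amplitude, in the sense of [3]. Applied along each direction of a multidimensional signal, it becomes a matrix inequality for the friction tensor.

A wide channel has many moves in each layer, which can make the timescale in (1) very short. One might hope to escape the tradeoff this way, but the dependence on distance survives. *Suppose that each move has at most $\Delta$ neighbors and obeys $H^e\le1/\tau_{\rm m}$. Then, whatever the sizes of the channel, the sender and the receiver,*

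$$g(0)\ge k_BT\,\tau_{\rm m}\frac{L^2}{3\Delta}F_{\rm rec}(0),\qquad
R\ge4\sinh^2\!\left(\frac{\lfloor L/6\rfloor}{8}\sqrt{\frac{\omega\tau_{\rm m}}{\Delta}}\right)\quad\text{for }0<\omega\tau_{\rm m}\le\Delta. \tag{16}$$

The proof is in Appendix E. The numerical constants in (16) are not sharp, but the scaling variable $L\sqrt{\omega\tau_{\rm m}/\Delta}$ is (Section 6.2).

## 6. Example systems

We now describe channels that attain these bounds. The calculations are in Appendix F.

### 6.1 Tapered Ising chain

Choose positive numbers $c_0,\dots,c_L$, and let $C_k=c_k+\dots+c_L$. Consider spins $\sigma_k=\pm1$ with energy

$$E=-\sum_{k=1}^LJ_k\sigma_{k-1}\sigma_k-\lambda\,k_BT\sqrt{C_0}\,\sigma_0,\qquad\tanh\beta J_k=\sqrt{C_k/C_{k-1}}, \tag{17}$$

near $\lambda_0=0$. Spin $k$ is resampled from its conditional equilibrium at rate $1/\tau_k\le1/\tau$, as in Glauber dynamics [19]. The receiver observes $\sigma_L$.

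The linear response of this chain is exactly that of a resistor–capacitor ladder, with capacitances $c_k$ and resistances

$$r_k=\tau_k\left(\frac1{c_{k-1}}+\frac1{c_k}\right),\qquad\text{where }\frac1{c_{-1}}=0. \tag{18}$$

Unlike the resistor network that represents friction in [20], this ladder has one node per layer, rather than one per microstate. In it, $x_k+\mathrm iy_k$ is the complex power entering node $k$, and (8) is precisely the condition $\tau_k\ge\tau$. The best channel in our class is therefore a tapered version of Thomson's cable.

For slow signals, the choice $\tau_k=\tau$ and $C_k=1/(1+\sqrt2k)$ gives

$$g(0)=k_BT\,\tau\,(1+\sqrt2L),\qquad F_{\rm rec}(0)=\frac1{1+\sqrt2L}, \tag{19}$$

which saturates (15). The couplings of this chain grow stronger towards the receiver, so that every bond adds the same variance to the best estimate of the signal.

### 6.2 Chain with parallel pathways

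Now replace each move of the Ising chain by $n$ identical moves, each $n$ times slower. The rate matrix is unchanged, while $\tau_{\rm m}=n\tau$ and $\Delta=3n-1$. By (14), long channels of this kind approach the cost

$$R=\Phi\Big(L\sqrt{3\omega\tau_{\rm m}/(\Delta+1)}\Big).$$

So in this limit the dependence of (16) on distance, frequency and connectivity is optimal up to constants.

## 7. Discussion

We have found the least cost of sending weak signals through local channels in detailed balance, as a function of precision, frequency and distance. The result comes from a competition at each cut. Information beyond the cut must be refreshed in every cycle, and all of it must pass through one layer. If little additional information is stored at that layer, it must be driven hard, which dissipates power. If much is stored, the burden grows on all layers closer to the sender. The geodesics of (10) strike the best balance.

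The bound involves only power, precision, frequency, distance and a local relaxation time. It could therefore serve as a benchmark for passive biological relays, such as allosteric proteins, without a detailed model of their interactions.

Several questions remain open. Our proofs use detailed balance, so they exclude fueled repeaters, as well as inertial media that carry waves. At finite frequency they also require linear response. The receiver uses a single snapshot, and it would be interesting to find the analogue of $\Phi$ for the time series receivers of [11]. Finally, we do not know the optimal constants for wide channels.

## Appendices

### A. Summary

Appendix B derives (3) and (4). Appendix C derives the staircase inequalities (8) and the quadratic bound (15). Appendix D computes $\Phi$ and proves (13) and (14). Appendix E proves (16). Appendix F realizes every staircase by an Ising chain, which completes the proof of (9).

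### B. Linear response and dissipation

The master equation can be written as $\dot p=(p-\pi(\lambda))K(\lambda)$. To first order, $\pi(\lambda(t))=\pi\,(1+\alpha\phi\cos\omega t)$. Detailed balance gives $(\pi f)K=-\pi\,Hf$ for any function $f$. Collecting the terms of order $\alpha$ yields (3), whose solution is

$$h-\phi=-\mathrm i\omega(H+\mathrm i\omega)^{-1}\phi.$$

The excess power is $\dot\lambda\sum(p-\pi(\lambda))\,\partial_\lambda E$, where the sum is over microstates. At $\lambda_0$, $\partial_\lambda E$ equals $-k_BT\phi$ plus a constant. To order $\alpha^2$, the cycle average is therefore

$$\mathcal P=-\tfrac12k_BT\alpha^2\omega\operatorname{Im}(\phi,h-\phi)=\tfrac12k_BT\alpha^2\omega^2\left(\phi,\frac{H}{H^2+\omega^2}\,\phi\right).$$

By the spectral theorem, this equals both expressions in (4).

### C. Relating dissipation and information across a cut

Assume that $h_L\neq0$. Otherwise there is no estimator and $F_{\rm rec}=0$. We will repeatedly use a consequence of (2):

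$$\mathcal E_j(\Pi_kf)\le\mathcal E_j(f)\qquad(j>k). \tag{20}$$

For $k\ge0$, define $P_k=\sum_{j>k}\mathcal E_j(h_k)$, summing over all later layers. Since $h_{j-1}=\Pi_{j-1}h_k$ for $j>k$, (20) gives $P_k\ge x_k$. Also,

$$X=\mathcal E_0(h_{-1})+P_0\ge x_{-1}.$$

With (5) and (6), this gives

$$R\ge\frac{X}{\omega F_{\rm rec}}\ge\frac X{y_L}\ge\frac{x_{-1}}{y_L}. \tag{21}$$

Fix $0\le k\le L$, and take the inner product of (3) with $h_k$. The right side is $-\mathrm iy_k$. On the left, by (2), the layers $j<k$ contribute nothing and the layers $j>k$ contribute $P_k$. Layer $k$ contributes $(h_k,\zeta)$, where $\zeta=H_kh_{k-1}$. This is immediate for $k=0$, and for $k\geq1$ it holds because $H_k$ annihilates $\phi$ and commutes with $\Pi_{k-1}$. Hence

$$(h_k,\zeta)=-(P_k+\mathrm iy_k).$$

We also have $(h_{k+1},\zeta)=0$ and $(h_{k-1},\zeta)=x_{k-1}-x_k$. Taking differences and using $P_k\geq x_k$,

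$$|(h_k-h_{k+1},\zeta)|^2\ge x_k^2+y_k^2,\qquad|(h_{k-1}-h_k,\zeta)|^2\ge x_{k-1}^2+y_k^2. \tag{22}$$

Because $y_k\ge y_L>0$, all the vectors in (22) are nonzero. In particular, both sequences are strictly decreasing.

For $k\ge1$, the two differences in (22) are orthogonal, since the projections are nested. The squared norm of $h_{k-1}-h_k$ is $(y_{k-1}-y_k)/\omega$. For all $k$, that of $h_k-h_{k+1}$ is at most $(y_k-y_{k+1})/\omega$. Finally, (1) gives $H_k^2\le H_k/\tau$, so

$$\tau\|\zeta\|^2\le x_{k-1}-x_k.$$

Bessel's inequality for $\zeta$ now yields (8). At $k=0$ we use only the vector $h_0-h_1$.

To obtain (15), drop the terms $x^2$ from (8) and sum over $k$:

$$\frac{x_{-1}}{\omega\tau}\ge y_L+\sum_{k=0}^{L-1}\frac{y_k^2+y_{k+1}^2}{y_k-y_{k+1}}=\frac1{y_0^{-1}}+\sum_{k=0}^{L-1}\frac{2}{y_{k+1}^{-1}-y_k^{-1}}. \tag{23}$$

The denominators on the right sum to $1/y_L$. By Cauchy–Schwarz, the right side is at least $(1+\sqrt2L)^2y_L$. Together with (21) and $X=\beta\omega^2g(\omega)$, this proves (15) for $\omega>0$. The friction inequality at $\omega=0$ follows by continuity.

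### D. The optimal tradeoff function

#### D.1 The longest curve

In the coordinates $x$ and $w=1/y$, the metric (10) becomes

$$ds^2=-\frac{dx\,dw}{2(1+x^2w^2)}.$$

This extends analytically to the whole plane, where it is conformal to the Minkowski metric and so globally hyperbolic. Every curve in the definition of $\Xi(R)$ extends to a causal curve from $(x,w)=(0,1)$ to $(R,0)$.

We use the Avez–Seifert theorem [18, Ch. 14]: in a globally hyperbolic spacetime, any two causally related points are joined by a causal geodesic that has maximal length among causal curves between them.

For $R>0$ this geodesic is timelike, so $\dot x>0>\dot w$ along it. Its proper initial segments are admissible in the definition of $\Xi$, so its length is $\Xi(R)$.

Parameterize it by length. Unit speed, and the symmetry $(x,w)\mapsto(cx,w/c)$, give

$$-\dot x\dot w=2(1+x^2w^2),\qquad w\dot x-x\dot w=2\sqrt m\,(1+x^2w^2),$$

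for a constant $m>0$. Setting $xw=\tan(\varphi/2)$, we obtain

$$\dot\varphi^2=16(m-\sin\varphi),\qquad\frac{d}{ds}\ln\frac xw=\frac{4\sqrt m}{\sin\varphi}. \tag{24}$$

By analyticity, $\varphi$ obeys the pendulum equation $\ddot\varphi=-8\cos\varphi$. It vanishes at both ends of the geodesic and is positive in between. It must therefore turn, which requires $m<1$. It rises to $\arcsin m$ and then falls back symmetrically. The length is

$$\frac12\int_0^{\arcsin m}\frac{d\varphi}{\sqrt{m-\sin\varphi}},$$

and the substitution $\sin\varphi=mu$ gives the first formula in (11).

Next, integrate the second equation in (24) between the two points at which $xw=t$, and let $t\to0$. At the first point $x/w\sim t$, and at the second $x/w\sim R^2/t$. Hence

$$\ln\frac Rt=\int_{2t/m}^1\frac{du}{u\sqrt{(1-u)(1-m^2u^2)}}+o(1).$$

Since $\int_{u_0}^1du/(u\sqrt{1-u})=\ln(4/u_0)+o(1)$ as $u_0\to0$, $R$ equals the second expression in (11). Both expressions in (11) increase continuously and strictly from $0$ to $\infty$ with $m$. So $R$ determines $m$, and (11) is proved.

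For small $m$, (11) gives $\xi^2=m+O(m^3)$ and $\Phi=2m+O(m^3)$. As $m\to1$, monotone convergence gives

$$\ln\Phi-\frac{2\xi}{\sqrt m}=\ln2m+\int_0^1\left[\sqrt{\frac{1-u}{1-m^2u^2}}-\frac1{\sqrt{1-u}}\right]\frac{du}u\ \longrightarrow\ \ln2+2\ln(\sqrt2-1).$$

Since $\xi=O(|\ln(1-m)|)$, we may replace $2\xi/\sqrt m$ by $2\xi$ in this limit. This proves (12).

#### D.2 From staircases to curves

The steps of a staircase need not be small, so we construct a long curve explicitly. As (8) is homogeneous, we may take $y_L=1$. Write $\epsilon=\omega\tau$ and $R_*=x_{-1}$. For $0\le k<L$, let $d_k=y_k-y_{k+1}$ and

$$x_k^-=x_k-\epsilon\,\frac{x_k^2+y_{k+1}^2}{d_k},\qquad x_k^+=x_k+\epsilon\,\frac{x_k^2+y_k^2}{d_k}.$$

By (8), the intervals $[x_k^-,x_k^+]$ lie in $[0,R_*]$ and satisfy $x_{k+1}^+\le x_k^-$. Starting from $(0,1)$, we cross the rectangles $[x_k^-,x_k^+]\times[y_{k+1},y_k]$ from corner to corner, in the order $k=L-1,\dots,0$. We join them by horizontal segments.

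Within rectangle $k$, choose $x$ to be an affine function of $\int dy/\big((x_k^+)^2+y^2\big)$. Since $x\le x_k^+$, the length $s_k$ of this piece obeys

$$s_k^2\ge\frac{x_k^+-x_k^-}2\int_{y_{k+1}}^{y_k}\frac{dy}{(x_k^+)^2+y^2}.$$

By the inequality of arithmetic and geometric means, the prefactor is at least

$$\frac\epsilon{d_k}\sqrt{(x_k^2+y_k^2)(x_k^2+y_{k+1}^2)}.$$

The integral equals $\vartheta/x_k^+$, where $\vartheta$ is the angle that the right edge of the rectangle subtends at the origin. It is therefore at least

$$\frac{\sin\vartheta}{x_k^+}=\frac{d_k}{\sqrt{\big((x_k^+)^2+y_k^2\big)\big((x_k^+)^2+y_{k+1}^2\big)}}.$$

The ratio $(x_k^2+y^2)/((x_k^+)^2+y^2)$ increases with $y$, and $y\geq1$ throughout. Hence

$$s_k\ge\sqrt\epsilon\,\sqrt{\frac{1+x_k^2}{1+(x_k^+)^2}}\ge\sqrt\epsilon\left[1-\frac12\ln\frac{1+(x_k^+)^2}{1+x_k^2}\right].$$

The intervals do not overlap, so summing over $k$ gives

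$$\Xi(R_*)\ge\sqrt\epsilon\left[L-\tfrac12\ln(1+R_*^2)\right].$$

The straight line $y=1+x$ shows that $\Xi(R_*)\ge\frac12\ln(1+R_*)\ge\frac14\ln(1+R_*^2)$. Therefore $\Xi(R_*)\ge\sqrt\epsilon\,[L-2\,\Xi(R_*)]$, or

$$R_*\ge\Phi\!\left(\frac{L\sqrt\epsilon}{1+2\sqrt\epsilon}\right).$$

With (21), this proves (13). It also gives $\liminf R_L\ge\Phi(\xi)$ in (14).

#### D.3 From curves to staircases

Fix $R>\Phi(\xi)$, and choose $\xi'$ with $\xi<\xi'<\Xi(R)$. Let $(x(s),y(s))$ be the geodesic of Appendix D.1. On $[0,\xi']$ it is smooth, with $x<R$, $\dot x>0$, $\dot y>0$ and $\dot x\dot y=2(x^2+y^2)$. Put $\eta=\xi'/(L+1)$, and define $x_k$ and $y_k$, for $k\le L$, by sampling it at $s=(L-k)\eta$.

Uniformly for $0<k<L$, the two sides of (8) are

$$\eta\dot x\,(1+o(1))\qquad\text{and}\qquad\frac{\epsilon}{\eta^2}\,\eta\dot x\,(1+o(1)).$$

At $k=0$ one term on the right is absent, and at $k=L$ one term is replaced by $\epsilon=O(\eta^2)$. Since $\epsilon/\eta^2\to(\xi/\xi')^2<1$, the samples form a staircase for all large $L$. It has $x_{-1}/y_L=x(\xi')<R$. Hence $\limsup R_L\le\Phi(\xi)$, which completes the proof of (14).

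### E. Communication through wide channels

We choose units in which $\tau_{\rm m}=1$. The norm of $H_k$ is no longer controlled, so projecting with $\Pi_k$ can create a large value of $\mathcal E_k$. We remove it by letting layer $k$ relax briefly, using the operator $U_k=e^{-H_k/\Delta}$. The estimate below is a continuous-time relative of the commutation argument for the detectability lemma [21].

#### E.1 Relaxing one layer

Let $f$ be any function, and let $d=\|f-f_0\|^2$ for some $f_0$ with $H_kf_0=0$. Put $f(t)=e^{-tH_k}f$. The spectral theorem gives

$$\mathcal E_k(U_kf)\le\frac{\Delta d}2,\qquad Q:=\Delta\int_0^{1/\Delta}\mathcal E_k(f(t))\,dt\le\min\left\{\mathcal E_k(f),\frac{\Delta d}2\right\}. \tag{25}$$

For a move $e$ outside layer $k$, write $H_k=H'+H''$, where $H'$ is the sum over the neighbors of $e$ in layer $k$. Then $0\le H'\le\Delta$, and $H''\geq0$ commutes with $H^e$. The vector $z=(H^e)^{1/2}f(t)$ obeys $\dot z=-H''z-(H^e)^{1/2}H'f(t)$. Therefore

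$$\|z(1/\Delta)\|\le\|z(0)\|+\int_0^{1/\Delta}\|H'f(t)\|\,dt\le\|z(0)\|+\left[\int_0^{1/\Delta}\big(f(t),H'f(t)\big)\,dt\right]^{1/2}.$$

Each move of layer $k$ appears in $H'$ for at most $\Delta$ choices of $e$. Minkowski's inequality over $e$ then gives

$$\sqrt{\mathcal E'(U_kf)}\le\sqrt{\mathcal E'(f)}+\sqrt Q, \tag{26}$$

where $\mathcal E'$ is either $\mathcal E_{k+1}$ or $\mathcal E_{k-1}+\mathcal E_{k+1}$. Writing $\mathcal E_{\rm loc}=\mathcal E_{k-1}+\mathcal E_k+\mathcal E_{k+1}$, we conclude from (25) and (26) that

$$\sqrt{\mathcal E_{\rm loc}(U_kf)}\le\sqrt{\mathcal E_{k-1}(f)+\mathcal E_{k+1}(f)}+\sqrt{\Delta d}. \tag{27}$$

#### E.2 Slow signals

Assume $F_{\rm rec}(0)>0$, and let $\psi_k=\Pi_k\phi/\|\Pi_k\phi\|^2$ for $0\le k\le L$. By (2), $H_j\psi_k=0$ for all $j\ne k$. Also,

$$\|\psi_k-\psi_{k-1}\|^2=\|\Pi_k\phi\|^{-2}-\|\Pi_{k-1}\phi\|^{-2},$$

and these numbers sum to at most $1/F_{\rm rec}(0)$.

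Let $\theta=\sum_{k=1}^LU_k\psi_k$. Since $U_k\phi=\phi$ for $k\geq1$, we have $(\phi,\theta)=L$. Each $H_j$ annihilates all but at most three terms of $\theta$. Applying (27) with $f=\psi_k$ and $f_0=\psi_{k-1}$ therefore gives $(\theta,H\theta)\le3\Delta/F_{\rm rec}(0)$.

Finally, $\beta g(0)=(\phi,H^{-1}\phi)$, with the inverse taken on functions of zero mean. Cauchy–Schwarz gives $L^2\le\beta g(0)\,(\theta,H\theta)$, which is the first bound in (16).

#### E.3 Finite frequency

For $k\ge2$, define $f_k=\Pi_kU_kh$ and $\theta=U_kf_k$. By (2),

$$f_k=\Pi_kU_kh_{k-1}=\Pi_kU_kh_{k-2},\qquad\Pi_{k+1}f_k=h_{k+1},\qquad\Pi_{k-1}\theta=\theta.$$

In particular, $\|h_{k+1}\|\le\|f_k\|\le\|h_{k-1}\|$. Put

$$d=\|f_k-h_{k+1}\|^2=\|f_k\|^2-\|h_{k+1}\|^2,\qquad q=\mathcal E_{\rm loc}(h_{k-2}).$$

By (20), $q\le P_{k-2}-P_{k+1}$, with $P_k$ as in Appendix C.

Take the inner product of (3) with $\theta$. The right side is $-\mathrm i\omega\|f_k\|^2$. Layers $j\le k-2$ contribute nothing. Layers $j\ge k+2$ commute with $U_k$ and $\Pi_k$, so they contribute $\sum_{j\geq k+2}\mathcal E_j(f_k)\ge P_{k+1}$. The remaining three layers contribute $\sum_j(\theta,H_jh_{k-2})$, whose modulus is at most $\sqrt{q\,\mathcal E_{\rm loc}(\theta)}$.

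To bound $\mathcal E_{\rm loc}(\theta)$, note that $\mathcal E_{k-1}(f_k)=0$. By (20), (25) and (26),

$$\sqrt{\mathcal E_{k+1}(f_k)}\le\sqrt{\mathcal E_{k+1}(U_kh_{k-2})}\le\sqrt{\mathcal E_{k+1}(h_{k-2})}+\sqrt{\mathcal E_k(h_{k-2})}\le\sqrt{2q}.$$

Using (27) with $f=f_k$ and $f_0=h_{k+1}$, we arrive at

$$\sqrt{P_{k+1}^2+\omega^2\|f_k\|^4}\le\sqrt{\Delta\,q\,d}+\sqrt2\,q. \tag{28}$$

Let $M=\lfloor L/6\rfloor$, which we may take to be positive, and let $\kappa=\sqrt{\omega/\Delta}\le1$. For $0\le n\le 2M$, define $a_n=P_{L-3n}$. Define $b_0=y_L$, and $b_n=\omega\|f_{L+2-3n}\|^2$ for $1\le n\le2M$. Both sequences are nondecreasing, and $a_{2M}\le X$. Writing $\delta a_n=a_n-a_{n-1}$, and likewise for $b$, (28) gives

$$\sqrt{a_{n-1}^2+b_n^2}\le\kappa^{-1}\sqrt{\delta a_n\,\delta b_n}+\sqrt2\,\delta a_n. \tag{29}$$

We use (29) in two ways. First, its left side is at least $(a_{n-1}+b_{n-1})/\sqrt2$, and its right side is at most $2(\delta a_n+\delta b_n)/\kappa$. So each step multiplies $a_n+b_n$ by at least $1+\kappa/3\ge e^{\kappa/4}$. With $\gamma=\kappa M$,

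$$a_M+b_M\ge e^{\gamma/4}y_L.$$

Second, its left side is at least $b_n$, and its first term on the right is at most $b_n/2+\delta a_n\delta b_n/(2\kappa^2b_n)$. Hence

$$\frac1{\delta a_n}\le\frac{\delta b_n}{\kappa^2b_n^2}+\frac3{b_n}.$$

The sum of the right side over $M<n\le2M$ is at most $(\kappa^{-2}+3M)/b_M$. By Cauchy–Schwarz and $\kappa\le1$,

$$a_{2M}-a_M\ge\frac{\gamma^2}{1+3\gamma}\,b_M.$$

Combining these two estimates with (21),

$$R\ge e^{\gamma/4}\min\left\{1,\frac{\gamma^2}{1+3\gamma}\right\}\ge e^{\gamma/4}\min\left\{1,\frac{\gamma^2}{16}\right\}\ge e^{\gamma/4}\big(1-e^{-\gamma/4}\big)^2=4\sinh^2\frac\gamma8.$$

This is the second bound in (16).

### F. Example systems: further details

#### F.1 The Ising chain as a ladder

In the chain (17), layer $k$ is the single move that resamples $\sigma_k$. The operator $\tau_kH_k$ is an orthogonal projection, so (1) holds when every $\tau_k\ge\tau$.

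Let $\phi_k=\sqrt{C_k}\,\sigma_k$ and $\phi_{L+1}=0$. Spin correlations in an open chain are products of the $\tanh\beta J_k$, so $(\phi_j,\phi_k)=C_{\max(j,k)}$. The functions $\chi_k=\phi_k-\phi_{k+1}$ are therefore orthogonal, with $\|\chi_k\|^2=c_k$, and $\phi=\phi_0=\sum_k\chi_k$.

The conditional mean of $\sigma_k$ given the other spins is an odd function of at most two spins, and so is linear in them. Thus $H_k$ preserves the span of the spins. On this span, $\tau_kH_k$ projects onto the direction orthogonal to all $\phi_j$ with $j\ne k$. That direction is

$$n_k=\frac{\chi_k}{c_k}-\frac{\chi_{k-1}}{c_{k-1}},$$

with the second term absent at $k=0$, because $(n_k,\phi_j)=\delta_{jk}$. By (18), $H_kf=n_k\,(n_k,f)/r_k$ on the span.

Define voltages and currents by $v_L=1$, $I_{L+1}=0$ and Kirchhoff's laws,

$$I_k=I_{k+1}+\mathrm i\omega c_kv_k,\qquad v_{k-1}=v_k+r_kI_k,\qquad k=L,\dots,0. \tag{30}$$

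For $f=\sum_{k=0}^Lv_k\chi_k$ we have $(n_k,f-v_{-1}\phi)=-r_kI_k$. Therefore

$$H(f-v_{-1}\phi)=-\sum_kI_kn_k=-\mathrm i\omega f.$$

As $H+\mathrm i\omega$ is invertible, $v_{-1}\ne0$, and $h=f/v_{-1}$ solves (3).

The conditional expectation of $h$ given $\sigma_L$ is $\chi_L/v_{-1}$. So an estimator proportional to $\sigma_L$ saturates (5), and

$$X=\frac{\sum_kr_k|I_k|^2}{|v_{-1}|^2},\qquad F_{\rm rec}=\frac{c_L}{|v_{-1}|^2},\qquad R=\frac{\sum_kr_k|I_k|^2}{\omega c_L}. \tag{31}$$

As $\omega\to0$, we have $v_k\to1$ and $I_k\sim\mathrm i\omega C_k$. Hence $\beta g(0)=\sum_kr_kC_k^2$ and $F_{\rm rec}(0)=C_L$. When all $\tau_k=\tau$, the identity in (23) turns the former into

$$\beta g(0)=\tau\left[C_0+\sum_{k=0}^{L-1}\frac2{C_{k+1}^{-1}-C_k^{-1}}\right].$$

Setting $C_k=1/(1+\sqrt2k)$ gives (19).

#### F.2 Realizing a staircase

Given any staircase, run the recursion (30) from $k=L$ down to $k=0$, choosing at each step

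$$c_k=\frac{y_k-y_{k+1}}{\omega|v_k|^2},\qquad r_k=\frac{x_{k-1}-x_k}{|I_k|^2}.$$

By induction,

$$\bar v_kI_k=x_k+\mathrm iy_k,\qquad\bar v_{k-1}I_k=x_{k-1}+\mathrm iy_k.$$

These products are nonzero, so every $c_k$ and $r_k$ is finite and positive. Dividing (8) by $|I_k|^2$ turns it into

$$r_k\ge\tau\left(\frac1{c_{k-1}}+\frac1{c_k}\right).$$

The timescales defined by (18) therefore obey $\tau_k\ge\tau$. By (31), the resulting Ising chain has $R=x_{-1}/y_L$, as claimed.
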